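# A short proof of the convergence orders of reparameterization-based root-finding at a nonzero simple root

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence orders of the reparameterization-based method (RBM) of Wang, Qian and Chen. All the polynomials built by the method interpolate one fixed function, so one contour integral controls every step, with or without derivatives. For a real analytic function with a nonzero simple root, the method is defined on every sufficiently short interval around the root. Its R-order is at least 2 without derivatives and at least 3 with them, on these intervals and on any other interval where it converges to that root. The derivative bounds assumed in the original proof are not needed. The one-step form of the original estimate is also settled. It holds for almost every polynomial when the step is fixed and the interval shrinks, but it is false in general.

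**Keywords:** root-finding, reparameterization-based method, convergence order, inverse interpolation.

## §1 Introduction

Solving an equation $f(t)=0$ is a basic task in geometric computing, and iterations that reuse earlier function values are attractive when evaluations are expensive.

Such iterations have a long history. Inverse interpolation and its error analysis are classical [8, 11]. Brent, Winograd and Wolfe [1] showed that the best order with $d$ derivatives and unlimited memory is $d+2$, and that polynomial interpolation attains it. More recent accounts include [7, 9] and Appendix A of [3]. The reparameterization construction appears in [14].

Wang, Qian and Chen [13] give explicit progressive formulae for the RBM, using $m=1$ or $m=2$ evaluations per step. Their main result, Corollaries 1 and 2, is that the order is $m+1$ at a simple root $t^\star$ of a polynomial. Write $e_i=|t_i-t^\star|$. They assume bounds on high derivatives of an auxiliary function $D_i$, and express the conclusion as

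$$e_{i+1}=O(e_i^{m+1}),\qquad i\ge3. \tag{1}$$

(The exponent 3 in their Corollary 1 is a misprint for the 2 obtained in its proof.) The limit intended in Eq. (1) is not specified, and the last step of the proof has a gap, described in §3.

This paper proves the orders 2 and 3 directly, for real analytic $f$ and $t^\star\neq0$, either on short intervals or along any convergent run. Order means R-order [2], that is, $e_i=O(\theta^{(m+1)^i})$ for some $\theta<1$. The proof is contained in §2. Its tools, Hermite's remainder formula and the classical induction on a product of errors, are not new. What is added is the observation that the RBM interpolates a single explicit function, so that these tools apply to it.

The proof does not use §4, which decides Eq. (1) in each of its three readings.

- For a fixed step and a shrinking interval, it holds for almost every polynomial, but not for all.
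- For a fixed interval and derivative bounds that may depend on $i$, it fails for $t^2-2$.
- For a polynomial, a fixed interval containing the nodes and iterates, and one bound for all $i$, it holds, because the iteration then stops at the root.

## §2 The convergence order of the RBM

### 2.1 Preliminary theory

Let $s_0,s_1,\dots$ be distinct nodes, each carrying a prescribed value and $m-1$ prescribed derivatives. Let $g_i$ be the polynomial of degree less than $m(i+1)$ that takes these data at $s_0,\dots,s_i$. Put

$$g_{-1}=0,\qquad \omega_i(s)=\prod_{j<i}(s-s_j)^m .$$

The next lemma is Hermite's formula [4, Chapter 3], arranged so that the first $k$ nodes may lie anywhere.

**Lemma 1.** Let $g$ be holomorphic on the closed disc $\Delta=\{|s-s^\star|\le r\}$ and take the prescribed data at every node in $\Delta$. Then $R_i=(g-g_{i-1})/\omega_i$ is holomorphic on $\Delta$. If $i\ge k$ and $|s_j-s^\star|\le r/2$ for $k\le j<i$, then

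$$R_i(s)=\frac1{2\pi\mathrm i}\oint_{\partial\Delta}\frac{R_k(z)\,dz}{(z-s)\prod_{j=k}^{i-1}(z-s_j)^m},\qquad |s-s^\star|<r. \tag{2}$$

In particular, $|R_i(s^\star)|\le(2/r)^{m(i-k)}\max_\Delta|R_k|$.

**Proof.** The singularities of $R_i$ in $\Delta$ are removable. Write $\Omega=\omega_i/\omega_k$ and $g_{i-1}-g_{k-1}=\omega_kp$, where $p$ is a polynomial with $\deg p<\deg\Omega$. Then $R_k/\Omega=R_i+p/\Omega$. Divide by $z-s$ and integrate. The first term gives $R_i(s)$ by Cauchy's formula. The second gives zero, since it has no pole outside the circle and is $O(z^{-2})$ at infinity. ∎

### 2.2 The algorithm and the function that it interpolates

Let $a<t^\star<b$, $f(a)f(b)<0$ and $h=b-a$. Let $L(s)=\beta(s-s^\star)$ be the secant of $f$ at $a$ and $b$. The RBM writes each point $(t_j,f(t_j))$ as $(s_j,L(s_j))/\gamma_j$. Its formulae [13, Eqs. (5), (6), (12)] amount to

$$\gamma_j=\frac{s^\star}{t_j-f(t_j)/\beta},\qquad s_j=\gamma_jt_j,\qquad \kappa_j=\frac{(f'(t_j)-\beta)\gamma_j}{f'(t_j)s_j-L(s_j)}. \tag{3}$$

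**Algorithm 1.** The RBM of [13], without a stopping tolerance.

(1) Set $t_0=a$, $t_1=b$, $t_2=(a+b)/2$ and $i=2$.

(2) If $f(t_i)=0$, stop.

(3) Let $g_i$ take the values $\gamma_j$ at $s_j$ for $j\le i$. If $m=2$, let it also take the derivatives $\kappa_j$.

(4) Set $t_{i+1}=s^\star/g_i(s^\star)$, increase $i$ by one, and return to Step (2).

We call the iteration *defined* if no denominator that it uses vanishes and the nodes are distinct. In that case $s^\star=a-f(a)/\beta\ne0$. Since $L(s_j)=\gamma_jf(t_j)$, we then have $s_j=s^\star$ only when $f(t_j)=0$.

**Lemma 2.** Let $f$ be real analytic near a simple root $t^\star\ne0$, and let $s^\star\neq0$. There are constants $r,\eta,C>0$ and a function $g$, holomorphic on $\Delta$, with $g(s^\star)=s^\star/t^\star$, such that the following holds. Whenever $e_j\le\eta$, the numbers in Eq. (3) exist and

$$|s_j-s^\star|\le Ce_j\le r/2,\qquad g(s_j)=\gamma_j,\qquad g'(s_j)=\kappa_j .$$

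The same $r,\eta,C$ and the same bound for $|g|$ serve for all sufficiently short intervals.

**Proof.** The function $f(t)/t$ has a simple zero at $t^\star$, so it has a holomorphic local inverse $T$ with $T(0)=t^\star$. Define

$$g(s)=\frac{s}{T(L(s)/s)}. \tag{4}$$

Then $g$ is holomorphic near $s^\star$, $g(s^\star)=s^\star/t^\star$, and $f(s/g)=L/g$.

At $t_j=t^\star$ the denominators in Eq. (3) are $t^\star$ and $f'(t^\star)s^\star$, and $s_j=s^\star$. So for small $e_j$ the data exist and $|s_j-s^\star|\le Ce_j$. From $L(s_j)/s_j=f(t_j)/t_j$ we get $g(s_j)=s_j/t_j=\gamma_j$. Differentiating $f(s/g)=L/g$ at $s_j$ gives $g'(s_j)=\kappa_j$.

Finally, the interval enters Eqs. (3) and (4) only through $(\beta,s^\star)$, which tends to $(f'(t^\star),t^\star)$ as $h\to0$. This gives the uniformity. ∎

### 2.3 The main theorem

**Theorem 1.** Let $f$ be real analytic near a simple root $t^\star\ne0$, and let $m\in\{1,2\}$. In each of the two cases below there is a constant $K$ such that, at every step $i\ge3$ that is reached,

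$$Ke_i\le\varepsilon_i:=\prod_{j<i}(Ke_j)^m,\qquad\text{and hence}\qquad \varepsilon_{i+1}=(Ke_i)^m\varepsilon_i\le\varepsilon_i^{m+1}. \tag{5}$$

(a) The interval is arbitrary, the iteration is defined and never stops, and $t_i\to t^\star$.

(b) The interval is sufficiently short. In this case the iteration is always defined and stays in $[a,b]$, the constant $K$ does not depend on the interval, and $Kh<1$.

**Proof.** Suppose that Lemma 1 applies to the function (4) for some $k$, and that $|s_j-s^\star|\le Ce_j$ for $j\ge k$. With $B=\max(1,2C/r)$, we obtain for $i\geq k$

$$|g(s^\star)-g_{i-1}(s^\star)|=|R_i(s^\star)\,\omega_i(s^\star)|\le A\prod_{j<i}(Be_j)^m. \tag{6}$$

Here $A$ does not depend on $i$, and $A=\max_\Delta|g|$ if $k=0$. For $i\ge3$ the left side is

$$\left|\frac{s^\star}{t^\star}-\frac{s^\star}{t_i}\right|=\frac{|s^\star|}{|t^\star t_i|}\,e_i .$$

So if the $t_i$ are bounded, then $e_i\le A'\prod_{j<i}(Be_j)^m$ for some $A'\ge1$. This gives Eq. (5) with $K=A'B^2$, because $K^{mi-1}\ge A'B^{mi}$. It remains to check the assumptions in each case.

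(a) Only finitely many $j$ have $e_j>\eta$, and their nodes differ from $s^\star$. Decrease $r$ until these nodes lie outside $\Delta$. Then take $k$ so large that $e_j\le\eta$ and $Ce_j\le r/2$ for $j\ge k$. The $t_i$ are bounded, and the finitely many steps $i<k$ are covered by enlarging $A'$.

(b) Take $k=0$ and $h\le\eta$, and use induction on $i\geq 3$. Suppose that $t_0,\dots,t_{i-1}$ are distinct points of $[a,b]$ other than $t^\star$. Their nodes are distinct, since $t_j=s_j/g(s_j)$. By Eq. (6), $g_{i-1}(s^\star)=s^\star/t^\star+O(h^3)$, which tends to 1 as $h\to0$, uniformly in $i$. So $t_i$ exists, $|t_i|\le2|t^\star|$, and Eq. (5) holds with $K$ independent of $i$ and of the interval. Once $Kh<1$, Eq. (5) gives $e_i<e_j$ for every $j<i$. Hence $t_i$ is a new point of $[a,b]$. ∎

**Corollary 1.** In both cases of Theorem 1, $e_i=O(\theta^{(m+1)^i})$ for some $\theta<1$. Thus the R-order is at least 2 without derivatives and at least 3 with them. In case (b),

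$$Ke_i\le(Kh)^{3m(m+1)^{i-3}},\qquad i\ge3 .$$

**Proof.** In case (a), some $\varepsilon_i$ is less than 1 because $e_j\to0$. In case (b), $\varepsilon_3\le(Kh)^{3m}<1$. Now iterate Eq. (5). ∎

**Remark 1.** The condition $t^\star\ne0$ is not stated in [13], but the proof there needs it. If $t_j\to t^\star=0$, then $L(s_j)/s_j\to f'(0)\ne0$. So $s_j$ does not tend to $s^\star$, and the step $|s^\star-s_j|=O(|t_{i+1}-t_j|)$ fails.

The condition cannot be dropped from case (b). For $f(t)=t+t^3+t^4$, the quotient $f(t)/t$ has a strict local minimum at 0. Hence there are arbitrarily short intervals around 0 with $f(a)/a=f(b)/b$. On them $s^\star=0$, and the iteration is not defined. In practice one shifts the variable so that $0\notin[a,b]$.

## §3 Qualitative comparisons with the earlier proof

The proof in [13] studies the residual

$$D_i(s)=f\big(s/g_i(s)\big)-L(s)/g_i(s),$$

which changes at every step. Its derivatives involve the unknown $g_i$, so bounds for them are assumed. The residual must then be converted into an error by a chain of asymptotic estimates, once for each value of $m$. The function (4) does not change with $i$, and its interpolation error at $s^\star$ is exactly $s^\star/t^\star-s^\star/t_i$. Table 1 lists what this saves.

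Table 1. Comparison of the two proofs.

| | Proof in [13] | Proof in §2 |
|---|---|---|
| Function estimated | a new $D_i$ at each step | one function $g$ |
| Derivative bounds | assumed | not needed |
| Cases $m=1,2$ | two arguments | one argument |
| Passage to the error | a chain of $O$-estimates | one identity |
| Decrease of the errors | used tacitly | proved on short intervals |
| Dependence of constants on $i$ | not tracked | none |

The last step in [13] uses $\prod_{j<i}e_j^m=O(e_i)$, whereas the preceding steps give only the opposite inequality. Eq. (5) avoids this by applying the recursion to the product itself.

## §4 Examples and further discussions

This section concerns the one-step estimate (1). Dividing the identities $s^\star/t^\star-s^\star/t_i=R_i(s^\star)\omega_i(s^\star)$ for two consecutive steps gives

$$\frac{e_{i+1}}{e_i^{m+1}}=\left|\frac{R_{i+1}(s^\star)}{R_i(s^\star)}\right|\,\left|\frac{t_{i+1}}{t_i}\right|\,\left|\frac{\gamma_if(t_i)}{\beta e_i}\right|^m. \tag{7}$$

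In Theorem 1, the last two factors tend to 1 as $h\to0$, and to positive limits as $i\to\infty$. So Eq. (1) holds exactly when the first factor is bounded.

### 4.1 A fixed step and a shrinking interval

Let $g^\circ$ be the function (4) with $L(s)=f'(t^\star)(s-t^\star)$, and let $c_N$ be its Taylor coefficients at $t^\star$.

**Corollary 2.** Let $f$ be as in Theorem 1, fix $i\ge3$, and assume $c_{mi}\ne0$. As $h\to0$ through intervals on which $t_i$ is reached,

$$e_{i+1}/e_i^{m+1}\to|c_{m(i+1)}/c_{mi}| .$$

**Proof.** As $h\to0$, the nodes and $s^\star$ tend to $t^\star$, and $g\to g^\circ$ uniformly near $t^\star$. Eq. (2) with $k=0$ gives $R_i(s^\star)\to c_{mi}$, so $e_i\neq0$. Likewise $R_{i+1}(s^\star)\to c_{m(i+1)}$, and Eq. (7) applies. ∎

For polynomials of degree at most $d$, where $d\ge2$, each $c_N$ is a rational function of $t^\star$ and the coefficients of $f(t)/(t-t^\star)$. For $f(t)=t(t-1)$ and $t^\star=1$ we have $g^\circ(s)=s^2/(2s-1)$, so $c_N=(-2)^{N-2}\ne0$ for $N\ge2$. Hence almost every polynomial satisfies the hypothesis of Corollary 2 at every step. The hypothesis cannot be omitted.

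**Example 1.** Let $f(t)=(t-1)+(t-1)^{4m}$ and $[a,b]=[1-\delta,1+2\delta]$. With $x=t-1$, the graph of $g^\circ$ is given by $g^\circ=1/(1-x^{4m})$ and $s=(1+x)g^\circ$. Therefore

$$g^\circ(1+u)=1+u^{4m}+O(u^{4m+1}),$$

and $R_4(s^\star)\to1$ as $\delta\to0$.

Also $g=g^\circ+O(\delta^{4m-1})$, $s^\star=1+O(\delta^{4m})$ and $s_j=t_j+O(\delta^{4m})$ for $j\le 2$. Expand Eq. (2) in powers of the $s_j-s^\star$. This gives $R_3(s^\star)=H\delta^m+O(\delta^{m+1})$, where $H$ is the coefficient of $v^m$ in

$$\big[(1+v)(1-2v)(1-v/2)\big]^{-m}.$$

One finds $H=3/2$ for $m=1$ and $H=39/4$ for $m=2$. By Eq. (7),

$$e_4/e_3^{m+1}\sim1/(H\delta^m)\to\infty .$$

The polynomial $g_3$ tends to the Taylor polynomial of $g^\circ$ of degree $4m-1$, which is 1. So $D_3^{(4m)}$ is bounded on $[a,b]$ uniformly in $\delta$, and the hypothesis of [13] holds.

### 4.2 A fixed interval

We use Darboux's theorem [10, Theorem 8.4], [5, Theorem VI.5] in the following form. Let $F$ be holomorphic in $|u|<\varrho$ and continue across $|u|=\varrho$ except at finitely many points $\zeta$. Suppose that near each of them $F=U_\zeta+V_\zeta\sqrt{1-u/\zeta}$, with $U_\zeta$ and $V_\zeta$ holomorphic. Then the $N$-th Taylor coefficient of $F$ is

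$$-\frac{N^{-3/2}}{2\sqrt\pi}\Big(\sum_\zeta V_\zeta(\zeta)\zeta^{-N}+o(\varrho^{-N})\Big).$$

**Example 2.** Let $f(t)=t^2-2$, and let $[a,b]$ be a sufficiently short interval around $\sqrt2$ with rational ends. We show that $e_{i+1}/e_i^{m+1}$ is unbounded.

All the iterates are rational, so the iteration never stops. By Eq. (2), $g_i-g=O(h^3)$ on $[a,b]$, uniformly in $i\ge2$. So $g_i$ has no zero there, and each $D_i$ has bounded derivatives of each order.

Eq. (4) gives $g=(\sqrt{L^2+8s^2}-L)/4$. Its singularities are two square-root branch points $s^\star+\varrho e^{\pm\mathrm i\vartheta}$, where

$$\cos2\vartheta=\frac{8-\beta^2}{8+\beta^2},\qquad\beta=a+b .$$

The number $2\cos2\vartheta$ is rational, nonzero and small, so it is not an algebraic integer. Hence $\vartheta/\pi$ is irrational.

The product $\Pi(u)=\prod_{j\ge0}(1-(s_j-s^\star)/u)^m$ is holomorphic and has no zeros for $|u|>r/2$. Let $b_N$ be the Laurent coefficients of $g(s^\star+u)/\Pi(u)$ on $|u|=r$. Eq. (2) and Corollary 1 give

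$$R_i(s^\star)=b_{mi}+O(\theta^{2^i}r^{-mi}).$$

Apply Darboux's theorem to the nonnegative powers of this Laurent series. It yields constants $A_0\ne0$ and $\varphi$ such that

$$R_i(s^\star)=A_0\,i^{-3/2}\varrho^{-mi}\big(\cos(mi\vartheta+\varphi)+o(1)\big).$$

Along a subsequence of $i$ the cosine tends to 0. The modulus of the next cosine then tends to $|\sin m\vartheta|\ne0$. So the ratio (7) is unbounded.

### 4.3 One derivative bound for all steps

We first prove the residual estimate of [13, Theorems 2 and 3], by the usual argument with Rolle's theorem. Put $N=m(i+1)$.

**Lemma 3.** Suppose that $s_0,\dots,s_i\in[a,b]$, and that $D_i$ is $N$ times differentiable on $[a,b]$ with $|D_i^{(N)}|\le M$. Then $|D_i(s)|\le M|\omega_{i+1}(s)|/N!$ on $[a,b]$.

**Proof.** By Eq. (3), $D_i$ vanishes to order $m$ at each of these nodes. For any other $s$, choose $\lambda$ so that $D_i-\lambda\omega_{i+1}$ also vanishes at $s$. This function has $N+1$ zeros counted with multiplicity, so $\lambda N!=D_i^{(N)}(\xi)$ for some $\xi\in[a,b]$. ∎

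The next theorem covers Corollaries 1 and 2 of [13] when their constant is independent of $i$. It allows $t^\star=0$. We use Bernstein's inequality [12]: a polynomial of degree at most $n$ that is bounded by 1 on an interval $I$ is bounded by $\Lambda^n$ on a compact subset of $\mathbb C$, where $\Lambda$ depends only on $I$ and that set.

**Theorem 2.** Let $f$ be a polynomial whose only root in $[a,b]$ is the simple root $t^\star$. Suppose that the iteration is defined, that all $t_j$ and $s_j$ lie in $[a,b]$, and that $|D_i^{(m(i+1))}|\le M$ on $[a,b]$ for all $i\ge3$, with one constant $M$. Then the iteration stops at $t^\star$ after finitely many steps. In particular, Eq. (1) holds if the later errors are taken to be zero.

**Proof.** If $f$ is linear, the root is reached by the step $t_3=s^\star$. So let $d=\deg f\ge2$, and suppose that the iteration never stops. Assume $a\ne0$; otherwise use $b$. Define the polynomial

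$$P(s,y)=y^df(s/y)-y^{d-1}L(s),\qquad\text{so that}\qquad P(s,g_i(s))=g_i(s)^dD_i(s).$$

Since $P(a,0)\ne0$, there are $Y>1$ and a closed interval $I\subset[a,b]$ with endpoint $a$ on which $P(s,\pm Y)$ has no zero. By Lemma 3, $|D_i|\le Mh^N/N!$. So for large $i$ the polynomial $g_i$ omits the values $\pm Y$ on $I$. As $g_i(a)=1$, we get $|g_i|<Y$ on $I$.

Thus $P(s,g_i(s))$ is $O(h^N/N!)$ on $I$, and it has degree at most $dN$. By Bernstein's inequality it tends to zero locally uniformly in $\mathbb C$.

The leading coefficient of $P$ in $y$ is $f(0)$, or $f'(0)s-L(s)$ if $f(0)=0$. It is a nonzero polynomial, because $L(0)\ne0$. Hence $|P(s,y)|\le1$ implies $|y|\le C_1|s|^d$ when $|s|$ is large. So on each large circle $|s|=\rho$ we have $|g_i|\le C_1\rho^d$ for all large $i$.

By the theorems of Montel and Liouville, a subsequence of the $g_i$ converges locally uniformly to a polynomial $G$ with $P(s,G(s))\equiv0$. This $G$ takes the data at every node, so $g_i=G$ for large $i$. Putting $s=s^\star$ gives $f(t_{i+1})=0$, a contradiction. ∎

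## §5 Discussions and conclusions

The RBM is polynomial interpolation of the single function (4). At a nonzero simple root of a real analytic function, this gives R-orders at least 2 and 3 by one argument, on short intervals and along every convergent run. Examples 1 and 2 show that the conclusion cannot in general be strengthened to the one-step estimate (1). Theorem 2 shows that a derivative bound uniform in $i$ is met, for polynomials, only by runs that stop.

The orders agree with those of the multipoint and full-memory interpolation methods in [1, 6]: each further value of $f$ doubles the order. This paper does not prove convergence from an arbitrary interval, and it does not treat the bivariate algorithm of [13].
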